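\documentclass[12pt]{amsart}
\usepackage{amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title[Reconstructing pedigrees from adjacent characters]
{Reconstructing pedigrees: A short proof from adjacent characters}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
  A pedigree records the parents of the individuals in a sexually
  reproducing population. Thatte and Steel described a hidden Markov
  model in which the sequence of a living individual is assembled from
  characters belonging to its ancestors. They proved that, over a large
  alphabet, a long sequence determines the pedigree with high
  probability. We give a short proof of this theorem. It uses only which
  pairs of characters occur next to each other, so it involves no
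  estimation of probabilities and no recursion through the pedigree. It
  also gives an explicit error bound, and does not need the assumption
  that some transitions are much rarer than others.
\end{abstract}

\maketitle

\section{Introduction}

The genetic material of a living individual has come down to it through
many ancestors, most of whom can no longer be sampled. It is natural to
ask how much of this ancestry could be recovered if there were no limit
on the amount of sequence data. For species related by a tree, questions
of this kind have well-known answers. For individuals related by a
pedigree, whose lines of descent can separate and meet again, the answer
depends strongly on what is observed and on how it is inherited.

Steel and Hein \cite{sh} and Thatte \cite{thatte08} treated the question
combinatorially, and found that distances between living individuals, and
even the pedigrees of all proper sub-populations, can fail to determine
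a pedigree. Thatte and Steel \cite{ts} turned to stochastic models. Their
main theorem states that reconstruction is possible when the sequence is
emitted by an automaton that moves among the ancestors, each of whom has
a random set of characters. Later work, such as \cite{thatte13} and
\cite{kmrt}, concerns other models of inheritance. We know of no later
proof of the theorem in \cite{ts}.

The argument in \cite{ts} takes six lemmas and a corollary. It estimates
the probability that one character follows another, and labels each such
pair as high or low. It then finds the founders by counting high pairs,
and works down the pedigree one couple at a time, discarding characters
shared by several individuals at every stage.

The purpose of this paper is to show that these steps can be dispensed
with. Over a large alphabet, it is likely that no character is shared at
all. The characters of the living individual are then the ones that can
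follow every character. Once these are set aside, two characters belong
to the same ancestor exactly when each can follow the other, because no
two individuals are parents of each other. This finds all the ancestors
at once, and the remaining adjacencies say who is a parent of whom.

Several ingredients come from \cite{ts}: the graph of adjacent
characters, the use of arcs in both directions to group characters (there
applied to founders and to siblings), and a birthday estimate (there
applied to a different process, in Example~2). Hidden Markov models with
disjoint character sets are known as class-based models \cite{brown} or,
with uniform emissions, as block Markov chains, and spectral methods for
recovering their classes are given in \cite{skch, spy}. Learning from the
set of short words in a sample is a standard idea in grammatical
inference \cite{gv}. Our contribution is the observation that, for
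pedigrees, the two rules above suffice. The proof uses no result from any
of these papers.

\section{Definitions and preliminaries}

Our terminology is that of \cite{ts}, and numbered statements of that
paper are cited from its arXiv version. A {\em pedigree} is a finite
directed acyclic graph, with arcs from parents to children, in which each
vertex has either no parents or two, one of each sex. Vertices without
parents are {\em founders}. The {\em depth} is the number of arcs in a
longest directed path. Ancestors are unlabelled and sexes are not
recorded, so reconstruction always means reconstruction up to isomorphism
of directed graphs, fixing the living individuals.

Throughout, $\mathcal{Q}$ is a pedigree with vertex set $V$, $|V|=n$, and
depth $d$. It has a {\em single extant vertex} $x$: that is, $x$ has two
parents and every other vertex is an ancestor of $x$. Note that
$\mathcal{Q}$ has at least two founders, namely the parents of the first
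non-founder in any ordering of $V$ that puts parents before children.

\section{Pedigree reconstruction}

\subsection{The automaton and its emitted sequence}

The model of \cite{ts} consists of a directed graph $G$ on $V$, called
the {\em automaton}, together with a rule for emitting characters from
$[N]=\{1,\ldots,N\}$.

\begin{enumerate}

\item The arcs of $G$ leaving a vertex $y$ go to $y$ itself, to $x$, and
to the parents of $y$, if it has any.

\item A Markov chain on $V$, with any initial distribution, moves along
the arcs of $G$. Each arc $(y,z)$ has a transition probability
$p(y,z)>0$. We write $\varepsilon$ for the least of these.

\item Each vertex $y$ has a set $U_y$ of $m$ characters. These sets are
chosen uniformly from the $m$-element subsets of $[N]$, independently of
each other and of the chain.

\item On each visit to $y$, a character is drawn uniformly from $U_y$,
independently of all other draws. The first $k$ characters form the
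sequence $S_k$.

\end{enumerate}

In \cite{ts} it is also required that $m>1$, that transitions to parents
have probabilities in an interval $[\Delta_1,\Delta_2]$, and that returns
to $x$ from its ancestors, and loops at non-founder ancestors, have
probabilities in a much lower interval $[\delta_1,\delta_2]$. We need
none of these restrictions. The positivity in condition~(2) is implicit
in \cite{ts}, where the low transitions have to be observed. If returns
to $x$ had probability zero, the chain would never visit more than one
founder.

The following is Theorem~1 of \cite{ts}, with an error bound added.

\begin{thm}\label{thm-main}
  For sufficiently large $k$ and $N$, the automaton $G$ and the pedigree
  $\mathcal{Q}$ can be reconstructed from $S_k$ with high probability.
  More precisely, there is a procedure, whose only input is $S_k$, that
  returns $G$ and $\mathcal{Q}$ except with probability at most
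  \[
  \binom{n}{2}\frac{m^2}{N}
  \;+\; 4nm^2\left(1-\frac{\varepsilon^{d+2}}{m^2}\right)^{\lfloor k/(d+3)\rfloor}.
  \]
\end{thm}

We prove this in three short lemmas. The first two account for the two
terms of the bound, and the third is the procedure.

\begin{lem}\label{lem-disjoint}
  The sets $U_y$ are pairwise disjoint, except with probability at most
  $\binom{n}{2}m^2/N$.
\end{lem}

\begin{proof}
  For each of the $\binom{n}{2}$ pairs $y\neq z$, the expected size of
  $U_y\cap U_z$ is $N(m/N)^2=m^2/N$.
\end{proof}

Call a word $ab$ {\em possible} if $a\in U_y$ and $b\in U_z$ for some arc
$(y,z)$ of $G$. Only possible words can occur as two consecutive
characters of $S_k$.

\begin{lem}\label{lem-seen}
  For any fixed choice of the sets $U_y$, every possible word $ab$ occurs
  in $S_k$, except with probability at most
  $4nm^2(1-\varepsilon^{d+2}/m^2)^{\lfloor k/(d+3)\rfloor}$.
\end{lem}

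\begin{proof}
  Fix an arc $(y,z)$ and characters $a\in U_y$, $b\in U_z$; there are at
  most $4nm^2$ such choices. From any vertex, the chain can move to $x$,
  climb through parents to $y$, and move to $z$, in at most $d+2$ steps
  altogether. So any $d+3$ consecutive positions contain $ab$ with
  probability at least $\varepsilon^{d+2}/m^2$, whatever happened before
  them. Apply this to $\lfloor k/(d+3)\rfloor$ disjoint runs of
  positions, and sum over the choices.
\end{proof}

Let $H$ be the directed graph whose vertices are the characters in $S_k$,
with an arc $a\to b$ whenever the word $ab$ occurs in $S_k$.

\begin{lem}\label{lem-read}
  Suppose that the sets $U_y$ are pairwise disjoint and that every
  possible word $ab$ occurs in $S_k$. Then these sets partition the
  vertices of $H$, and the following hold.
  \begin{enumerate}
  \item[(i)] A vertex $b$ of $H$ lies in $U_x$ if and only if $a\to b$
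    for every vertex $a$ of $H$.
  \item[(ii)] Two vertices $a,b$ of $H$ outside $U_x$ lie in the same set
    if and only if $a\to b$ and $b\to a$.
  \item[(iii)] For $a\in U_y$ and $b\in U_z$, the pair $(y,z)$ is an arc
    of $G$ if and only if $a\to b$. Also, $z$ is a parent of $y$ if and
    only if $a\to b$ and $z\notin\{x,y\}$.
  \end{enumerate}
\end{lem}

\begin{proof}
  The partition and (iii) restate the hypotheses and condition~(1).

  For (i), every vertex of $G$ has an arc to $x$, so each $b\in U_x$ has
  the stated property. If $b\in U_z$ with $z\neq x$, take a founder
  $f\neq z$ and a character $a\in U_f$. The arcs leaving $f$ end at $f$
  or $x$, so $a\not\to b$.

  For (ii), let $a\in U_y$ and $b\in U_z$, with $y,z\neq x$. If $y=z$,
  the loop at $y$ gives both arcs. If $y\neq z$, the two arcs would make
  each of $y,z$ a parent of the other, whereas $\mathcal{Q}$ is acyclic.
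\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
  Form $H$ from $S_k$. Find $U_x$ by (i) and the other sets $U_y$ by
  (ii). Take one vertex for each set, and read off the arcs of $G$ and of
  $\mathcal{Q}$ by (iii). This succeeds whenever the hypotheses of
  Lemma~\ref{lem-read} hold, and Lemmas~\ref{lem-disjoint}
  and~\ref{lem-seen} bound the probability that they do not.
\end{proof}

\begin{rem}
  The transition probabilities can be recovered too. Once the disjoint
  sets $U_y$ are known, $S_k$ reveals the path of the chain. Each vertex
  $y$ is almost surely visited infinitely often, and the successive steps
  out of $y$ are independent and identically distributed. By the law of
  large numbers, the proportion of these steps that go to $z$ tends to
  $p(y,z)$.
\end{rem}

\begin{rem}
  A loop at $x$ is prescribed in \cite{ts}, but no lower bound is put on
  its probability. To allow $p(x,x)=0$, delete this loop from $G$, and in
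  (i) let $a$ range only over characters with $a\to a$. Each such $a$
  belongs to a vertex with an arc to $x$, and the characters of founders
  are among them, so the same proof applies.
\end{rem}

\begin{rem}
  As in \cite[Remark~1]{ts}, the theorem extends to several extant
  vertices. Suppose that each individual $y$ has one set $U_y$, and that
  each extant vertex emits a sequence from the pedigree formed by itself
  and its ancestors. Apply Lemma~\ref{lem-disjoint} to all individuals
  together, and Lemma~\ref{lem-seen} to each sequence. Then
  Lemma~\ref{lem-read} returns each of these pedigrees with its vertices
  named by the sets $U_y$, and their union is the whole pedigree.
\end{rem}

\subsection{Overlapping character sets}

The proof of Theorem~\ref{thm-main} is complete, and does not depend on
this subsection. The theorem in \cite{ts} does not specify how large $N$
must be, but the argument there works with an event weaker than
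disjointness: every vertex $y$ has a {\em private} character, one that
lies in $U_y$ and in no other set. (Such characters are called anchors in
\cite{sch}, where they are used to learn hidden Markov models by matrix
factorisation.) We show that our method also applies on this event, so
that it does not force a larger alphabet.

Here a character means an element of $\bigcup_y U_y$. Call $abc$
{\em possible} if it can be emitted along a walk of two steps in $G$. The
proof of Lemma~\ref{lem-seen}, with runs of $d+4$ positions, shows that
all such words occur in $S_k$, except with probability at most
$16nm^3(1-\varepsilon^{d+3}/m^3)^{\lfloor k/(d+4)\rfloor}$. It is
therefore enough to prove the following.

\begin{prop}
  If every vertex has a private character, then the possible words of
  length three determine $G$ and $\mathcal{Q}$.
\end{prop}

\begin{proof}
  Every walk can be extended, so we also know the possible words of
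  length two. Let $W$ be the set of characters $b$ such that $ab$ is
  impossible for some character $a$. Then $W$ is disjoint from $U_x$. It
  contains the private characters of every $z\neq x$, as we see by taking
  $a$ private to a founder other than $z$. For $a\in W$, put
  \[
  C(a)=\{c\in W : aca \text{ is possible}\}.
  \]

  If $a\in U_y$, the loop at $y$ gives $C(a)\supseteq U_y\cap W$. If $a$
  is private to $y$, equality holds, since a walk $y,z,y$ with
  $y,z\neq x$ must have $z=y$. If $a$ also lies in another set $U_z$, the
  inclusion is strict, since $C(a)$ then contains a private character of
  $z$. Private characters also show that none of the sets $U_y\cap W$,
  $y\neq x$, contains another. Hence the $a\in W$ for which $C(a)$ is
  minimal under inclusion are exactly the private characters of the
  vertices other than $x$, and $C(a)$ tells us which of them belong to
  the same vertex. The possible pairs of these characters give the arcs
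  of $G$ among these vertices.

  It remains to find the parents of $x$. Let $b$ be private to $z\neq x$.
  If $z$ is a parent of $x$, then every vertex reaches $z$ in two steps,
  through $x$, so for every $a$ some word $acb$ is possible. Otherwise,
  let $a$ be private to a founder $f\neq z$. A walk of two steps from $f$
  ends at $f$, at $x$, or at a parent of $x$, so no word $acb$ is
  possible. We now know the parents of every vertex, and hence both
  $\mathcal{Q}$ and $G$.
\end{proof}

\subsection{Example}

We end by applying Lemma~\ref{lem-read} to a sequence on ten characters.
The entry of the matrix below in row $a$ and column $b$ is $1$ when $ab$
occurs in the sequence.

\begin{center}
  $H=$
  \begin{tabular}{c|cccccccccc}
       & 1 & 2 & 3 & 4 & 5 & 6 & 7 & 8 & 9 & 10 \\ \hline
    1  & 1 & 1 & 1 & 0 & 1 & 1 & 1 & 1 & 1 & 0 \\
    2  & 0 & 1 & 1 & 0 & 0 & 0 & 0 & 1 & 1 & 0 \\
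    3  & 1 & 0 & 1 & 1 & 0 & 1 & 0 & 1 & 0 & 1 \\
    4  & 0 & 1 & 1 & 1 & 1 & 0 & 1 & 1 & 1 & 1 \\
    5  & 0 & 0 & 1 & 0 & 1 & 0 & 1 & 1 & 0 & 0 \\
    6  & 1 & 1 & 1 & 0 & 1 & 1 & 1 & 1 & 1 & 0 \\
    7  & 0 & 0 & 1 & 0 & 1 & 0 & 1 & 1 & 0 & 0 \\
    8  & 1 & 0 & 1 & 1 & 0 & 1 & 0 & 1 & 0 & 1 \\
    9  & 0 & 1 & 1 & 0 & 0 & 0 & 0 & 1 & 1 & 0 \\
    10 & 0 & 1 & 1 & 1 & 1 & 0 & 1 & 1 & 1 & 1
  \end{tabular}
\end{center}
\medskip

Only columns $3$ and $8$ have no zero, so $U_x=\{3,8\}$. Among the other
characters, arcs in both directions give the sets $U_u=\{1,6\}$,
$U_v=\{4,10\}$, $U_f=\{2,9\}$ and $U_g=\{5,7\}$. Row $3$ shows that the
parents of $x$ are $u$ and $v$. Rows $1$ and $4$ show that $u$ and $v$
are both children of $f$ and $g$, and rows $2$ and $5$ show that $f$ and
$g$ are founders.

\end{document}
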